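# FULL STABILITY WITHOUT NONDEGENERACY: RIGIDITY OF CRITICAL CONES AND LOWER BOUNDS FOR CONIC REFORMULATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich, Outrata, and Sarabi characterized Lipschitzian full stability in second-order cone programs at nondegenerate points and raised the problem of relaxing nondegeneracy. For canonically perturbed programs with $\mathcal C^2$ data, we determine all critical cones that occur at fully stable minimizers, degenerate or not. Up to linear isomorphism, they are the cones $\{(s,u_1,\dots,u_k)\mid s\in P,\ \|u_j\|\le\ell_j(s)\}$ with $P$ polyhedral and $\ell_j$ linear. An analogous result holds with semidefinite blocks. The same cones are exactly those having a second-order cone representation that is fully stable for every strongly convex $\mathcal C^2$ objective. Representations may be nonlinear and degenerate, and may use penalties and auxiliary variables that are continuous at the vertex. A semidefinite representation of the Lorentz cone in $\mathbb R^{m+1}$, $m\ge2$, with this property needs a block of order at least $2^{(m-1)/2}$, and we find the exact order. Even for the single objective $\frac12\|z\|^2$, full stability fails for every splitting of this cone into smaller Lorentz cones, and for every second-order cone or semidefinite representation of the $p$-norm cone in $\mathbb R^{m+1}$ with $p\ne1,2,\infty$.

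**Key words.** second-order cone programming, semidefinite programming, full stability, nondegeneracy, critical cone, extended formulations

**AMS subject classifications.** 90C31, 90C22, 49J53

## 1. Introduction

We study the restrictions that Lipschitzian full stability places on the constraints of the conic program

$$\text{minimize }\ \varphi_0(x)\ \text{ subject to }\ \Phi(x)\in K:=\{0\}\times K_1\times\dots\times K_J, \tag{1.1}$$

where $\varphi_0\colon\mathbb R^n\to\mathbb R$ and $\Phi\colon\mathbb R^n\to E:=E_0\times E_1\times\dots\times E_J$ are $\mathcal C^2$-smooth. Each *block* $K_j\subset E_j$ is a half-line, a Lorentz cone

$$\mathcal Q_{m+1}=\{(z_0,z_r)\in\mathbb R\times\mathbb R^m\mid z_0\ge\|z_r\|\},\qquad m\ge2,$$

or a cone $\mathbb S^N_+$ of real positive semidefinite matrices with $N\ge2$. Blocks of the last two kinds are called *curved*. The polyhedral cone $\mathcal Q_2$ counts as two half-lines. Without semidefinite blocks, (1.1) is a *second-order cone program* (SOCP).

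Throughout the paper we use the *canonical perturbations*

$$\mathcal P(w,v):\qquad\text{minimize }\ \varphi_0(x)-\langle v,x\rangle\ \text{ subject to }\ \Phi(x)+w\in K. \tag{1.2}$$

Let $M_\gamma(w,v)$ be the set of minimizers of (1.2) on the ball $\|x-\bar x\|\le\gamma$. Following Levy, Poliquin, and Rockafellar [18], we call $\bar x$ *fully stable* if, for some $\gamma>0$, the mapping $M_\gamma$ is single valued and Lipschitz continuous near $(0,0)$ with $M_\gamma(0,0)=\bar x$. The local optimal value is then Lipschitz continuous too.

Mordukhovich, Outrata, and Sarabi [22] proved that, at a nondegenerate local minimizer of an SOCP, full stability is equivalent to the strong second-order condition of Bonnans and Ramírez [7] and to strong regularity of the KKT system. Extensions to other cones and to composite problems appear in [4, 21, 23]. Example 5.5 of [22] exhibits a degenerate fully stable minimizer, and section 6 there proposes to develop the theory without nondegeneracy. That example, however, uses the polyhedral cone $\mathcal Q_2$.

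Degenerate nonlinear programs are treated in [17, 20], and tilt stability of degenerate programs with one Lorentz cone in [3]. It is known that the Slater condition and strict convexity do not ensure Lipschitzian behavior over a Lorentz cone [15, Example 6.4]. To our knowledge, the geometry that full stability permits with several curved blocks has not been described.

This question matters because modeling creates degeneracy. One expresses $p$-norms through small Lorentz cones [1], splits a large Lorentz cone into a tower of small ones [5], or replaces it by an arrow matrix. The effect of representations on nondegeneracy and complementarity is studied in [7, 10, 26]. When only the feasible set matters, the $m$-dimensional Euclidean ball even has a semidefinite lift of order $O(\sqrt m)$ [19]. Since full stability does not require unique multipliers, one might expect it to survive a well-chosen reformulation. We prove the following.

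- At a fully stable minimizer, the curved blocks of the critical cone interact only polyhedrally, through one scalar each. Every cone of this form occurs (Theorem 4.3).
- The cones of this form with Lorentz blocks are exactly those having an SOCP representation that is fully stable for all strongly convex $\mathcal C^2$ objectives (Theorem 5.4). Representations are understood in the sense of Definition 5.1.
- For the single objective $\frac12\|z\|^2$, no representation of a nonpolyhedral $p$-norm cone with $p\ne2$ is fully stable. The same holds for representations of $\mathcal Q_{m+1}$ by smaller Lorentz cones (Theorem 6.1).
- A semidefinite representation of $\mathcal Q_{m+1}$ that is fully stable for all strongly convex $\mathcal C^2$ objectives needs a block of exponential order, which we determine exactly (Theorem 6.2). The optimal order is attained by a nondegenerate representation, so degeneracy saves nothing.

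Section 2 collects the tools. Section 3 classifies the subspaces with a certain constant rank property, and section 4 derives this property from full stability. Sections 5 and 6 treat representations and give examples. Section 7 discusses the scope of the results.

We write $A^*$ for an adjoint, $C^+:=\{b\mid\langle b,z\rangle\ge0\text{ for all }z\in C\}$ for a dual cone, $\Pi_C$ for a metric projection, and $\operatorname{pr}_j$ for the projection onto the factor $E_j$. Each factor is also regarded as a subspace of the product. Two cones are *isomorphic* if a linear bijection of their spans maps one onto the other.

## 2. Tools of stability analysis and Jordan algebras

Every block is self-dual, and its linear automorphisms act transitively on its interior. It is the cone of squares of a Euclidean Jordan algebra with identity $e=e_j$; see [13].

Each $a\in E_j$ has a spectral decomposition $a=\sum_i a_ic_i$, where the *frame* $(c_i)$ consists of orthogonal rank-one idempotents with sum $e$. The rank of $a$ is the number of nonzero $a_i$, and we put $\mu(a):=\min_i a_i$. A frame splits $E_j$ orthogonally into Peirce spaces $E^{ik}$, $i\le k$. For matrices, $E^{ik}$ corresponds to the entries $(i,k)$ and $(k,i)$ in an eigenbasis. For a Lorentz cone we have $c_{1,2}=\frac12(1,\mp\theta)$ with $\|\theta\|=1$, $E^{ii}=\mathbb Rc_i$, and $E^{12}=\{0\}\times\theta^\perp$.

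If all $a_i\ne0$, then $\Pi_{K_j}$ is differentiable at $a$, and

$$\nabla\Pi_{K_j}(a)h=\frac{\max\{a_i,0\}+\max\{a_k,0\}}{|a_i|+|a_k|}\,h\qquad\text{for }h\in E^{ik}; \tag{2.1}$$

see [28] and, for Lorentz cones, [22, (3.10)].

For an idempotent $c$, let $F(c)$ be the span of the smallest face containing $c$. Thus $F(c)=\{X\mid X=cXc\}$ for matrices, while for a Lorentz cone $F(c)$ is $\{0\}$, $\mathbb Rc$, or the whole space. The idempotents of a given rank form a connected set.

Put $\mathcal L(x,\lambda):=\varphi_0(x)-\langle\lambda,\Phi(x)\rangle$. A point $x$ is a *KKT point* of $\mathcal P(w,v)$ if $v=\nabla_x\mathcal L(x,\lambda)$ for some $\lambda\in-N_K(\Phi(x)+w)$.

**Lemma 2.1** (consequences of full stability). *Let $\bar x$ be fully stable. Then the Robinson constraint qualification (RCQ) holds at $\bar x$. Moreover, for $(x,w,v)$ near $(\bar x,0,0)$, the point $x$ is a KKT point of $\mathcal P(w,v)$ if and only if $x=M_\gamma(w,v)$.*

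*Proof.* Let $\eta\in N_K(\Phi(\bar x))$ satisfy $\nabla\Phi(\bar x)^*\eta=0$, and put $x_t:=M_\gamma(t\eta,0)$ for small $t>0$. Since $x_t-\bar x=O(t)$, we have

$$0\ge\langle\eta,\Phi(x_t)+t\eta-\Phi(\bar x)\rangle=t\|\eta\|^2+O(t^2).$$

Hence $\eta=0$, which is RCQ. By [18, Proposition 2.2], the function $\varphi_0(x)+\delta_K(\Phi(x)+w)$ then satisfies the standing assumptions of [18, Theorem 2.3]. That theorem asserts that, under full stability, the stationary point mapping coincides locally with $M_\gamma$; see also [4, Theorem 1.2]. Under RCQ, the stationary points are the KKT points. ∎

The next observation is in the spirit of Dafermos [11].

**Lemma 2.2** (full stability from Lipschitzian projections). *Suppose that the feasible sets $D(w)$ of (1.2) are nonempty and convex, and that*

$$\|\Pi_{D(w)}(a)-\Pi_{D(w')}(a)\|\le c\|w-w'\|\quad\text{for all }a,w,w'. \tag{2.2}$$

*If $\varphi_0$ is strongly convex, then the minimizer of (1.1) is fully stable. The assumptions on $D(w)$ hold whenever $\Phi$ is a linear bijection.*

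*Proof.* Let $x$ solve $\mathcal P(w,v)$ and put $a:=x-\nabla\varphi_0(x)+v$, so that $x=\Pi_{D(w)}(a)$. The point $\tilde x:=\Pi_{D(w')}(a)$ satisfies $\|\tilde x-x\|\le c\|w-w'\|$ and solves $\mathcal P(w',\tilde v)$, where

$$\tilde v:=v+\nabla\varphi_0(\tilde x)-\nabla\varphi_0(x)+x-\tilde x.$$

If $\beta$ is the modulus of strong convexity, the solution of $\mathcal P(w',v')$ lies within $\beta^{-1}\|v'-\tilde v\|$ of $\tilde x$. Taking $(w,v)=0$ shows that solutions are locally bounded. Since $\nabla\varphi_0$ is Lipschitz on bounded sets, the same estimates give Lipschitz continuity. Finally, if $\Phi$ is a linear bijection, then $D(w)=D(0)-\Phi^{-1}w$, which yields (2.2). ∎

Call a quadratic form *Lorentzian* if it has exactly one positive square and at least two negative squares. It may have a kernel. Such a form is irreducible, and its nonsingular zeros are dense in its zero set. We therefore have the following standard fact; see [6, section 4.5].

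> **(D)** Let $q$ be a Lorentzian form or a nonzero linear form. A polynomial that vanishes on a nonempty relatively open subset of $\{q=0\}$ is divisible by $q$.

**Lemma 2.3** (maps that are parallel on a quadric). *Let $q(z)=\tau(z)^2-\|Uz\|^2$ be Lorentzian, with $\tau$ and $U$ linear. Let $T$ be a linear map such that $Tz\wedge Uz=0$ on a nonempty relatively open subset of $\{q=0\}$. Then $T$ is a scalar multiple of $U$.*

*Proof.* By (D), there is a bivector $\omega$ with $Tz\wedge Uz=q(z)\omega$ for all $z$. Suppose that $\omega\ne0$. Then the range of $U$ lies in the plane of $\omega$. Since $q$ has rank at least three, there is $z$ with $Uz=0$ and $\tau(z)\ne0$. Evaluation at this point gives $\omega=0$, a contradiction.

Thus $Tz\wedge Uz=0$ identically. By polarization, $Tk\wedge Uz=0$ for all $z$ and all $k\in\ker U$. As $\operatorname{rank}U\ge2$, we get $Tk=0$. Hence $T=T'U$, where every nonzero vector in the range of $U$ is an eigenvector of $T'$. So $T'$ is scalar on this range. ∎

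## 3. Subspaces with the constant rank property

In this section $E=E_1\times\dots\times E_J$ and $K=K_1\times\dots\times K_J$. The *test subspaces* of a block are the spaces $F(c)$ and $F(c)^\perp$. They include $\{0\}$ and $E_j$, and they fall into the connected *families*

$$\{F(c)\mid\operatorname{rank}c=r\}\quad\text{and}\quad\{F(c)^\perp\mid\operatorname{rank}c=r\}.$$

**Definition 3.1** (constant rank property). A subspace $L\subset E$ has the *constant rank property* (CRP) if $\dim(L\cap(H_1\times\dots\times H_J))$ does not change when each test subspace $H_j$ moves within a family.

The facial constant rank conditions of [2, 9] fix a face and move the point at which the Jacobian is evaluated. Here the subspace is fixed and the faces move.

Two operations preserve CRP. The first is passing to $L^\perp$, because

$$\dim(L^\perp\cap H^\perp)=\dim E-\dim L-\dim H+\dim(L\cap H).$$

The second is *elimination* of a block. Given a test subspace $H_i$, let $L[H_i]$ be the projection of $\{z\in L\mid z_i\in H_i\}$ onto the remaining factors. It has CRP because

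$$\dim(L[H_i]\cap H')=\dim(L\cap(H_i\times H'))-\dim(L\cap(H_i\times\{0\})).$$

For a curved block, call a subspace $U\subset E_j$ *small* if it is $\{0\}$ or is spanned by an interior point of $K_j$. Call it *large* if $U^\perp$ is small. Since $\dim E_j\ge3$, no subspace is both. Two interior points are never orthogonal, so *a large proper subspace contains no interior point of $K_j$*.

**Lemma 3.2** (one block). *If $K$ is a single curved block, then every subspace $U$ with CRP is small or large.*

*Proof.* By separation, either $U$ or $U^\perp$ contains a nonzero point of $K$. We may assume that $U$ does. Observe that a subspace of dimension at least two that meets the interior of a closed pointed convex cone contains a nonzero boundary point, because it stays connected after removal of the origin.

Hence either $U$ is small, or the least rank $r$ of a nonzero element of $U\cap K$ is less than the rank of $e$. In the latter case we claim that $r=1$. Then CRP puts all rank-one idempotents in $U$, and so $U=E$.

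The claim is clear for a Lorentz cone, so let $K=\mathbb S^N_+$. Take $X\in U\cap K$ of rank $r$, and let $c$ be the projector onto its range. The observation above, applied in $F(c)$, and the minimality of $r$ give $U\cap F(c)=\mathbb RX$. By CRP, $U\cap F(c')$ is a line for every projector $c'$ of rank $r$, and this line depends continuously on $c'$.

The set of $c'$ for which the line contains a nonzero element of $K$ is closed. It is also open, since such an element has exactly $r$ positive eigenvalues. Therefore every $r$-dimensional subspace of $\mathbb R^N$ is the range of exactly one matrix in $U\cap K$ with trace one.

Fix a projector $c_0$ of rank $r+1$ and consider the compact convex set

$$\Omega:=\{X\in U\cap K\cap F(c_0)\mid\operatorname{tr}X=1\}.$$

It contains matrices of rank $r+1$, so its relative boundary consists of its matrices of rank $r$. Taking ranges maps this boundary, a topological sphere, continuously and bijectively onto the space $\mathbb{RP}^r$ of hyperplanes in $\mathbb R^{r+1}$. Thus $\mathbb{RP}^r$ is homeomorphic to a sphere. For $r\ge2$ its fundamental group is $\mathbb Z/2$, so $r=1$. ∎

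For a product, Lemma 3.2 leaves open that a block has a large projection but a small intersection with $L$. This would mean that it shares many variables with other blocks. The main result of this section excludes that possibility.

**Theorem 3.3** (dichotomy for products). *If $L\subset E$ has CRP, then for every curved block*

$$\operatorname{pr}_jL\ \text{ is small}\qquad\text{or}\qquad L\cap E_j\ \text{ is large}. \tag{3.1}$$

*Proof.* Let $j=1$. Eliminating all other blocks with $H_i=\{0\}$ produces $L\cap E_1$. Eliminating them with $H_i=E_i$ produces $\operatorname{pr}_1L$. Every mixed choice also produces a small or a large subspace, by Lemma 3.2.

Suppose that (3.1) fails, and switch the $H_i$ from $\{0\}$ to $E_i$ one at a time. At some step, say for $i=2$, the result changes from small to large. Eliminate the blocks other than 1 and 2 with the choices in force at that step. We obtain a subspace $R\subset E_1\times E_2$ with CRP such that, in the notation

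$$N_i:=R\cap E_i,\qquad U_i:=\operatorname{pr}_iR,$$

$N_1$ is small and $U_1$ is large.

The relation $R$ induces an isomorphism $U_1/N_1\cong U_2/N_2$. If $U_1\ne E_1$, then $N_1=\{0\}$. Hence these quotients have dimension at least $\dim E_1-1\ge2$. It follows that block 2 is curved and, by Lemma 3.2, that $N_2$ is small and $U_2$ is large. The two blocks now play symmetric roles.

*Case 1: $U_1=E_1$.* Let $c\in E_1$ be a rank-one idempotent. Since $c\notin N_1$, the subspace $R[\mathbb Rc]\subset E_2$ contains $N_2$ with codimension one. It is small or large by Lemma 3.2. If $N_2\ne\{0\}$, it would be a plane containing an interior point, which is neither. Hence $N_2=\{0\}$, and $R[\mathbb Rc]$ is a line through an interior point. The large subspace $U_2$ contains this line, so $U_2=E_2$.

By symmetry, $N_1=\{0\}$. Thus $R$ is the graph of a bijection $T\colon E_1\to E_2$, and both $T$ and $T^{-1}$ send rank-one idempotents to interior points, up to sign. The sign is constant by connectedness. Consequently $T$ or $-T$ maps $K_1\setminus\{0\}$ into $\operatorname{int}K_2$. For a rank-one idempotent $c'\in E_2$ we obtain $c'=T(T^{-1}c')\in\pm\operatorname{int}K_2$, which is false.

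*Case 2: $U_1\ne E_1$.* Then $N_1=\{0\}$. The subspace $R^\perp$ has CRP, the intersection $R^\perp\cap E_1=U_1^\perp$ is small, and $\operatorname{pr}_1R^\perp=N_1^\perp=E_1$. This was excluded in Case 1. ∎

**Definition 3.4** (coupled cones). A *coupled cone* with curved blocks $K_1,\dots,K_k$, $k\ge0$, is a cone isomorphic to

$$D=\Big\{(s,u_1,\dots,u_k)\in\mathbb R^d\times\prod_{j=1}^ke_j^\perp\ \Big|\ s\in P,\ \ \ell_j(s)e_j+u_j\in K_j\ \text{ for all }j\Big\}, \tag{3.2}$$

where $P=\{s\mid\alpha_i(s)\ge0\text{ for all }i\}$ is a polyhedral cone and the $\ell_j$ are linear forms.

For a Lorentz block, the constraint in (3.2) reads $\|u_j\|\le\ell_j(s)$. The product of a coupled cone with a subspace is again coupled.

We always take (3.2) in *reduced form*: $\ell_j\ge0$ on $P$, and some $s$ makes all $\alpha_i(s)$ and $\ell_j(s)$ positive. To achieve this, intersect $P$ with the half-spaces $\ell_j\ge0$, restrict $s$ to the span of the result, and discard the inequalities and blocks whose forms vanish there.

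**Lemma 3.5** (normal form). *If $L$ satisfies (3.1) for every curved block, then $L\cap K$ is a coupled cone whose blocks are among the $K_j$.*

*Proof.* Let $I$ index the curved blocks for which $L\cap E_j$ is large. For $j\in I$, the subspace $L$ contains the hyperplane of $E_j$ orthogonal to some interior point. After an automorphism of $K_j$, this hyperplane is $e_j^\perp$. Then

$$L=S\oplus\bigoplus_{j\in I}e_j^\perp,\qquad S:=\{z\in L\mid z_j\in\mathbb Re_j\text{ for }j\in I\}.$$

For $j\notin I$ we have $\dim\operatorname{pr}_jL\le1$, so the constraint $z_j\in K_j$ is a linear inequality on the $S$-component. This gives (3.2). ∎

## 4. Characterization of critical cones at fully stable minimizers

We return to (1.1). Let $\bar x$ be fully stable, and put $\bar z:=\Phi(\bar x)$ and $A:=\nabla\Phi(\bar x)$. Fix any Lagrange multiplier $\bar\lambda$; one exists by Lemma 2.1. The *critical cone* is

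$$\mathcal C(\bar x):=\{d\mid Ad\in T_K(\bar z),\ \langle\nabla\varphi_0(\bar x),d\rangle=0\}=A^{-1}\big(T_K(\bar z)\cap\bar\lambda^\perp\big).$$

In each block, choose a common frame of $\bar z_j$ and $\bar\lambda_j$. Let $V_j$ be the sum of the Peirce spaces $E^{ik}$ for which the $i$th or the $k$th spectral value of $\bar z_j$ is positive. Put

$$\widehat K_j:=K_j\cap\bar z_j^\perp\cap\bar\lambda_j^\perp,\qquad\widehat E_j:=\operatorname{span}\widehat K_j.$$

The face $\widehat K_j$ is either $\{0\}$, in which case we ignore it, or is itself a block with identity $\hat e_j$. Let $V$, $\widehat K$, and $\widehat E$ be the corresponding products, with zero component in $E_0$. The standard formulas for critical cones [7, 27] say that $T_K(\bar z)\cap\bar\lambda^\perp=V\oplus\widehat K$. Define

$$L:=\Pi_{\widehat E}\big(A\mathbb R^n\cap(V\oplus\widehat E)\big). \tag{4.1}$$

Then $\mathcal C(\bar x)$ is isomorphic to the product of $L\cap\widehat K$ with the subspace $A^{-1}(V)$. At a nondegenerate point we have $L=\widehat E$. The next lemma shows what remains of this equality under full stability alone.

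**Lemma 4.1** (full stability implies CRP). *The subspace $L\subset\widehat E$ in (4.1) has CRP.*

*Proof.* Put $\bar a:=\bar z-\bar\lambda$, and let $\kappa>0$ be a Lipschitz constant of $M_\gamma$. Suppose that $\Pi_K$ is differentiable at a point $a$ close to $\bar a$. Given $d\in\mathbb R^n$ and $h\in E$, set

$$x_t:=\bar x+td,\qquad z_t:=\Pi_K(a+th),\qquad\lambda_t:=z_t-a-th.$$

Then $x_t$ is a KKT point for the parameters $w_t:=z_t-\Phi(x_t)$ and $v_t:=\nabla_x\mathcal L(x_t,\lambda_t)$. Lemma 2.1 gives

$$\|x_t-x_0\|\le\kappa(\|w_t-w_0\|+\|v_t-v_0\|)$$

for small $t$. Divide by $t$, let $t\downarrow0$, and then let $a\to\bar a$. For every limit $B$ of the operators $\nabla\Pi_K(a)$ we obtain

$$\|d\|\le\kappa\big(\|Bh-Ad\|+\|\nabla^2_{xx}\mathcal L(\bar x,\bar\lambda)d+A^*(h-Bh)\|\big)\quad\text{for all }d,h. \tag{4.2}$$

Let $H\subset\widehat E$ be a product of test subspaces and put $W:=V\oplus H$. We claim that some such limit $B$ has range $W$. For an idempotent $c\in\widehat E_j$, take

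$$a_j=\bar a_j+\varepsilon c-\delta(\hat e_j-c)$$

and use (2.1). The choice $(\varepsilon,\delta)=(t^2,t)$ with $t\downarrow0$ gives a limit with range $V_j\oplus F(c)$. The choice $(\varepsilon,\delta)=(t,t^2)$ gives the range $V_j\oplus F(\hat e_j-c)^\perp$, where the complement is taken in $\widehat E_j$. If $\widehat K_j=\{0\}$, the choice $a_j=\bar a_j$ gives the range $V_j$. These choices are independent in different blocks, which proves the claim.

Since $B$ is self-adjoint, $\ker B=W^\perp$. Substitute $h=B^\dagger Ad+q$ into (4.2), where $B^\dagger$ is the pseudoinverse and $q\in W^\perp$. With $A_H:=\Pi_{W^\perp}A$ and a matrix $R$ depending on $H$, we get

$$\|d\|\le\kappa\big(\|A_Hd\|+\|Rd+A^*q\|\big)\quad\text{for all }d\in\mathbb R^n,\ q\in W^\perp. \tag{4.3}$$

Let $\sigma>0$ be a singular value of $A_H$ with right singular vector $d_0$. Counting dimensions, we find a nonzero $d\in\ker A_H\oplus\mathbb Rd_0$ such that

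$$Rd\in(\ker A_H)^\perp=A^*W^\perp.$$

Choose $q$ so that the last term of (4.3) vanishes. Then $\|d\|\le\kappa\|A_Hd\|\le\kappa\sigma\|d\|$.

Thus no $A_H$ has a singular value in $(0,1/\kappa)$. Singular values depend continuously on $H$, so the rank of $A_H$ is constant when each $H_j$ moves in a connected family. It remains to note that

$$\dim\ker A_H=\dim A^{-1}(V)+\dim(L\cap H).\qquad∎$$

For the converse direction, we show that the degeneracy in (3.2) is harmless for strongly convex objectives.

**Lemma 4.2** (stability of coupled systems). *Consider the constraints $\alpha_i(s)\ge0$ and $\ell_j(s)e_j+u_j\in K_j$ of a reduced description (3.2). The minimizer of any strongly convex $\mathcal C^2$ function subject to these constraints is fully stable.*

*Proof.* The perturbed feasible sets $D(w)$ are convex, and they are nonempty because the description is reduced. We verify (2.2). Perturbations in the directions $e_j^\perp$ only translate the feasible set, so it suffices to consider constants added to the $\alpha_i(s)$ and $\ell_j(s)$.

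Fix the point $a=(a_0,a_1,\dots,a_k)$ to be projected, and choose a frame of each $a_j$, $j\ge1$. The orthogonal projection onto the span of this frame fixes $a_j$ and $e_j$, and it maps each of $K_j$ and $e_j^\perp$ into itself. These projections, together with the identity in $s$, define an orthogonal projection $\Delta$ with $\Delta a=a$ and $\Delta D(w)\subset D(w)$. Hence $\Pi_{D(w)}(a)$ lies in the range of $\Delta$.

In frame coordinates, the intersection of $D(w)$ with this range is a polyhedron whose right-hand side is linear in $w$. Neither its matrix nor the norm depends on the frames. The projection onto a nonempty polyhedron with a fixed matrix is Lipschitz in the right-hand side, uniformly in the projected point [29]. This proves (2.2), and Lemma 2.2 applies. ∎

**Theorem 4.3** (critical cones at fully stable minimizers). *Let $\bar x$ be a fully stable local minimizer of (1.1) under the canonical perturbations (1.2).*

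(i) *For every Lagrange multiplier and every curved $\widehat K_j$, either $\operatorname{pr}_jL$ is small or $L\cap\widehat E_j$ is large.*

(ii) *The critical cone $\mathcal C(\bar x)$ is a coupled cone, and each of its blocks is a face of some $K_j$. For an SOCP, its blocks are Lorentz cones.*

*Conversely, every cone (3.2) is the critical cone at a fully stable minimizer of a program with linear $\Phi$ and the same curved blocks.*

*Proof.* Assertion (i) follows from Lemma 4.1 and Theorem 3.3, and (ii) then follows from Lemma 3.5. For the converse, apply Lemma 4.2 to the objective $\frac12\|(s,u)\|^2$, whose critical cone at the origin is $D$. ∎

## 5. Characterization of cones with stable representations

Theorem 4.3 restricts a given model. We now ask what can be gained by changing the model.

**Definition 5.1** (representations). A *representation* of a closed convex cone $C\subset\mathbb R^n$ over a cone $K$ as in (1.1) consists of $\mathcal C^2$ mappings $g\colon\mathbb R^n\times\mathbb R^l\to\mathbb R$ and $G\colon\mathbb R^n\times\mathbb R^l\to E$ with two properties:

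(a) If $G(z,y)\in K$, then $z\in C$ and $g(z,y)\ge0$.

(b) For each $z\in C$ there is $y(z)$ with $G(z,y(z))\in K$ and $g(z,y(z))=0$, and $y(z)\to y(0)=0$ as $z\to0$.

Minimizing a function $f$ over $C$ is then equivalent to the program

$$\text{minimize }\ f(z)+g(z,y)\ \text{ subject to }\ G(z,y)\in K. \tag{5.1}$$

The representation is *stable* if, for every strongly convex $\mathcal C^2$ function $f$ with minimizer $\bar z$ on $C$, the point $(\bar z,y(\bar z))$ is fully stable in (5.1) under canonical perturbations. It is *weakly stable* if this holds for $f(z)=\frac12\|z\|^2$.

The original problem, with the constraint $z+w\in C$, is fully stable for all these $f$ by the proof of Lemma 2.2. Ordinary extended formulations have $g=0$ and affine $G$, and we allow the penalty $g$ so that it can select the auxiliary variables.

When $g$ is convex and $G$ is affine, the continuity in (b) costs no generality, because full stability for $f=\frac12\|z\|^2$ supplies $y(z)$ through the tilt $(z,0)$. Weak stability also covers reformulations that rewrite the objective as some $F(z,y)$, since one may take $g=F-\frac12\|z\|^2$.

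We call $C$ a *retract* of a cone $D$ if there are linear maps $\iota$ and $\pi$ such that $\iota C\subset D$, $\pi D\subset C$, and $\pi\iota$ is the identity on $\operatorname{span}C$.

**Lemma 5.2** (linearization of representations). *Consider a weakly stable representation of $C$. Let $D$ be the critical cone of (5.1) at the origin for $f=\frac12\|z\|^2$, and let $\pi(z,y):=z$. Then $\pi D=C$. If the representation is stable, then $C$ is a retract of $D$.*

*Proof.* By RCQ, $D$ consists of the tangent directions $d$ to $G^{-1}(K)$ at the origin with $\langle\nabla g(0),d\rangle=0$; see [8, Corollary 2.91]. Hence $\pi D\subset C$ by (a).

Put $S(v):=M_\gamma(0,v)$. By the Arzelà–Ascoli theorem, there are $t_k\downarrow0$ such that $T(v):=\lim_kS(t_kv)/t_k$ exists for all $v$, and $T$ is Lipschitz. For small $z\in C$, properties (a) and (b) give $S(z,0)=(z,y(z))$. Therefore $\iota(z):=T(z,0)$ belongs to $D$ and satisfies $\pi\iota(z)=z$ for all $z\in C$. Thus $\pi D=C$.

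Now let the representation be stable. For $\varepsilon\in(0,1)$, let $S_\varepsilon$ be the counterpart of $S$ for $f=\frac\varepsilon2\|z\|^2$. Comparing the two KKT systems and using Lemma 2.1, we get

$$S(v)=S_\varepsilon\big(v-(1-\varepsilon)\pi^*\pi S(v)\big)$$

for $v$ in a neighborhood of zero that depends on $\varepsilon$. The mapping $S_\varepsilon$ is monotone, since it minimizes linear tilts of one function over a fixed set. On that neighborhood we therefore have

$$\langle v-v',S(v)-S(v')\rangle\ge(1-\varepsilon)\|\pi S(v)-\pi S(v')\|^2.$$

Passing to $T$ and then letting $\varepsilon\downarrow0$ gives

$$\langle v-v',T(v)-T(v')\rangle\ge\|\pi T(v)-\pi T(v')\|^2\quad\text{for all }v,v'.$$

For $v'=(z,0)$ with $z\in C$, this reads

$$\langle v-\pi^*\pi T(v),\,T(v)-\iota(z)\rangle\ge0. \tag{5.2}$$

Inequality (5.2) persists when $\iota(z)$ is replaced by a convex combination $(\hat z,\hat y)$ of points of $\iota(C)$. Take $v=(\hat z,t\eta)$ with $t>0$ and write $T(v)=(z_t,y_t)$. Then

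$$t\langle\eta,y_t-\hat y\rangle\ge\|z_t-\hat z\|^2\ge0.$$

Dividing by $t$ and letting $t\downarrow0$, with $\eta$ arbitrary, yields $\iota(\hat z)=(\hat z,\hat y)$. So $\iota$ preserves convex combinations. Since $\iota(0)=0$, it extends linearly to $\operatorname{span}C$. ∎

Given a linear map $\pi$ on the space of (3.2), we write $\pi(s,u)=\pi_0s+\sum_j\pi_ju_j$.

**Lemma 5.3** (retracts of coupled Lorentz cones). *A retract of a coupled cone with Lorentz blocks is again a coupled cone with Lorentz blocks.*

*Proof.* Let $C$ be a retract of (3.2). We work in $Z:=\operatorname{span}C$, where $C$ has nonempty interior and $C=\iota^{-1}(D)$. Write $\iota z=(Sz,U_1z,\dots,U_kz)$ and put

$$\tau_j(z):=\ell_j(Sz),\qquad q_j(z):=\tau_j(z)^2-\|U_jz\|^2,\qquad C_j:=\{z\mid\|U_jz\|\le\tau_j(z)\}.$$

*Step 1: the boundary of $C$.* The form $q_j$ has at most one positive square, and $C_j\supset C$ has nonempty interior. Hence either $C_j$ is polyhedral, or $q_j$ is Lorentzian and $C_j$ is the closure of one component of $\{q_j>0\}$. In the second case we call $C_j$ *quadratic*.

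Thus $C$ is the intersection of a finite list of half-spaces and quadratic cones, obtained from the inequalities $\alpha_i(Sz)\ge0$ and from the $C_j$. Choose an irredundant sublist $B_1,\dots,B_t$ with intersection $C$. Write $B_i=\rho_i^{-1}(K_i')$, where $\rho_i$ is a linear surjection and $K_i'$ is a half-line or a Lorentz cone.

By irredundancy, $C$ contains a nonempty relatively open subset $\Sigma_i$ of the smooth part of $\operatorname{bd}B_i$. By (D), we may shrink $\Sigma_i$ so that it lies in the interior of every member of the original list that differs from $B_i$. Let $b(z)\ne0$ be an inner normal to $B_i$ at $z\in\Sigma_i$. These normals span the range of $\rho_i^*$, again by (D).

The functional $\pi^*b(z)$ is nonnegative on $D$ and vanishes at $\iota z$. Hence $U_jz$ minimizes $\langle\pi_j^*b(z),\cdot\rangle$ over the ball of radius $\tau_j(z)$. It follows that

$$\pi_j^*b(z)\wedge U_jz=0,\qquad\text{and}\qquad\pi_j^*b(z)=0\ \text{ if }q_j(z)>0. \tag{5.3}$$

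*Step 2: each quadratic $B_i$ is carried by a block of $D$.* Fix such a $B_i$ and a point $z\in\Sigma_i$, and let $I:=\{j\mid C_j=B_i\}$. We claim that $\pi_j^*b(z)\ne0$ for some $j\in I$.

Since $z$ is a smooth boundary point, $\tau_j(z)>0$ for $j\in I$. So for every $z'\in Z$ near $z$, replacing the components $U_jz'$, $j\in I$, of $\iota z'$ by zero gives a point of $D$. If the claim failed, the value of $\pi^*b(z)$ at that point would be $\langle b(z),z'\rangle$. This would be nonnegative for all $z'$ near $z$ and zero at $z$, contradicting $b(z)\ne0$. Fix $j$ as in the claim.

*Step 3: the dichotomy.* For $i'\ne i$ we have $q_j>0$ on $\Sigma_{i'}$, so (5.3) gives

$$\rho_{i'}\pi_j=0\qquad\text{for all }i'\ne i. \tag{5.4}$$

On $\Sigma_i$ we may take $b=\nabla q_j$, which is a linear map. By (5.3), Lemma 2.3, and Step 2, we have $\pi_j^*\nabla q_j=cU_j$ with $c\ne0$.

Choose $\rho_i$ so that $q_j(z)=\langle\rho_iz,\mathcal J\rho_iz\rangle$, where $\mathcal J:=\operatorname{diag}(1,-I)$. Then $2(\rho_i\pi_j)^*\mathcal J\rho_i=cU_j$. The orthogonal complement of the range of $\rho_i\pi_j$ is therefore $\mathcal J\rho_i(\ker U_j)$.

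On $\ker U_j$ we have $q_j=\tau_j^2$, and this vanishes only on the lineality space $\ker\rho_i$ of $B_i$. So every nonzero vector of $\mathcal J\rho_i(\ker U_j)$ lies in $\pm\operatorname{int}K_i'$. This subspace is thus small, and the range of $\rho_i\pi_j$ is large.

By (5.4), the subspace $L':=(\rho_1,\dots,\rho_t)Z$ contains this large subspace of the $i$th factor. Hence $L'$ satisfies (3.1) for every curved factor, and $L'\cap\prod_iK_i'$ is coupled by Lemma 3.5. The cone $C$ is isomorphic to its product with a subspace. ∎

**Theorem 5.4** (cones with stable SOCP representations). *For a closed convex cone $C$, the following are equivalent.*

(i) *$C$ has a stable representation that uses only equations, half-lines, and Lorentz cones.*

(ii) *$C$ is isomorphic to $\{(s,u_1,\dots,u_k)\mid s\in P,\ \|u_j\|\le\ell_j(s)\text{ for all }j\}$, with $P$ a polyhedral cone and $\ell_j$ linear forms.*

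*In this case there is a stable representation with linear $G$, no penalty, and no auxiliary variables.*

*Proof.* Under (i), Theorem 4.3 and Lemma 5.2 show that $C$ is a retract of a coupled cone with Lorentz blocks. Lemma 5.3 gives (ii).

Conversely, choose linear coordinates $(s,u,z')$ on $\mathbb R^n$ in which $C=D\times\{0\}$ with $D$ reduced. Use the constraints of Lemma 4.2 together with the equation $z'=0$. Perturbing this equation only translates the feasible set, so (2.2) still holds and Lemma 2.2 applies. ∎

## 6. Lower bounds for conic reformulations

We first compute the dual of a cone $C=\pi D$, with $D$ as in (3.2). Identify the forms $\ell_j$ with vectors and define

$$Y_j(b):=\pi_j^*b-\mu(\pi_j^*b)e_j,\qquad\sigma(b):=\pi_0^*b+\sum_j\|e_j\|^2\mu(\pi_j^*b)\,\ell_j.$$

Since $\pi_j^*b\perp e_j$, we have

$$\langle b,\pi(s,u)\rangle=\langle\sigma(b),s\rangle+\sum_j\big\langle Y_j(b),\ell_j(s)e_j+u_j\big\rangle. \tag{6.1}$$

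Each $Y_j(b)$ is a boundary point of $K_j$. So for fixed $s\in P$, the minimum of the last sum over the feasible $u$ is zero. Consequently $C^+=\{b\mid\sigma(b)\in P^+\}$. Testing on finitely many generators of $P$ gives

$$C^+=\Big\{b\ \Big|\ \beta_i(b)+\sum_jc_{ij}\,\mu(\pi_j^*b)\ge0\ \text{ for }i=1,\dots,t\Big\}, \tag{6.2}$$

with linear forms $\beta_i$ and constants $c_{ij}\ge0$. By Theorem 4.3 and Lemma 5.2, this description applies to every cone with a weakly stable representation.

**Theorem 6.1** (cones without weakly stable representations). *Let $m\ge2$.*

(i) *If $1<p<\infty$ and $p\ne2$, the cone $\{(z_0,z_r)\in\mathbb R^{m+1}\mid\|z_r\|_p\le z_0\}$ has no weakly stable representation over any cone $K$ of the form (1.1).*

(ii) *The cone $\mathcal Q_{m+1}$ has no weakly stable representation that uses only equations, half-lines, and Lorentz cones of dimension at most $m$, whatever their number.*

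*Proof.* (i) Suppose that there is one. For a Lorentz block, $\mu(a)$ is the least eigenvalue of the arrow matrix $\begin{pmatrix}a_0&a_r^T\\a_r&a_0I\end{pmatrix}$. A sum of least eigenvalues is the least eigenvalue of a Kronecker sum, a device used in [24]. Hence (6.2) gives $C^+=\{b\mid\mathcal A(b)\succeq0\}$ for a linear symmetric pencil $\mathcal A$.

Here $C^+$ is the $q$-norm cone with $1/p+1/q=1$. It has no such description; the case $q=4$ is familiar from [16], and we include a proof for all $q\ne2$.

Since $(1,0)\in\operatorname{int}C^+$, restriction to the range of $\mathcal A(1,0)$ and a congruence allow us to assume $\mathcal A(1,0)=I$. Then

$$h(t):=(1+|t|^q)^{1/q}$$

is the largest eigenvalue of $A+tB$ for some symmetric matrices $A$ and $B$. Let $\Xi:=\ker(I-A)$. From $h(t)=1+o(|t|)$ we get $\langle B\xi,\xi\rangle=0$ on $\Xi$. Hence there is $\delta>0$ such that every unit vector $\xi+\eta$ with $\xi\in\Xi$ and $\eta\perp\Xi$ satisfies

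$$\langle(A+tB)(\xi+\eta),\xi+\eta\rangle\le1-\delta\|\eta\|^2+3|t|\,\|B\|\,\|\eta\|\le1+O(t^2).$$

This excludes $q<2$.

If $q>2$, consider $X_t:=h(t)I-A-tB\succeq0$. For $\xi\in\Xi$ we have

$$\|X_t\xi\|^2\le\|X_t\|\langle X_t\xi,\xi\rangle=o(t^2).$$

Since $X_t\xi=(h(t)-1)\xi-tB\xi$, it follows that $B\Xi=\{0\}$. But then $h(t)=1$ for small $t$, a contradiction.

(ii) Suppose that there is one. By self-duality and (6.2), $\mathcal Q:=\mathcal Q_{m+1}$ is a finite intersection of cones of the form

$$C'=\Big\{b\ \Big|\ \sum_j\|B_jb\|\le\beta(b)\Big\},\qquad1\le\operatorname{rank}B_j\le m-1.$$

The boundary of one such $C'$ contains a nonempty relatively open subset of $\operatorname{bd}\mathcal Q$. It therefore contains the points

$$b(\xi):=(1+\|\xi\|^2,\ 1-\|\xi\|^2,\ 2\xi)$$

for all $\xi$ in some open ball $O\subset\mathbb R^{m-1}$. After shrinking $O$, the functions $r_j(\xi):=\|B_jb(\xi)\|$ are positive and analytic there. Their squares are polynomials, and so is $\sum_jr_j=\beta(b(\xi))$.

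The $r_j$ generate a Galois extension of $\mathbb R(\xi)$ inside the field of fractions of the analytic functions on $O$. Each of its automorphisms sends $r_j$ to $\pm r_j$ and fixes $\sum_jr_j$. By positivity, no sign changes. So each $r_j$ is rational and, having a polynomial square, is a polynomial of degree at most two.

The quartic part of $r_j^2$ is a multiple of $\|\xi\|^4$, so the quadratic part of $r_j$ is a multiple of $\|\xi\|^2$. Hence $r_j(\xi)=\theta_j(b(\xi))$ for a linear form $\theta_j$. By (D), the quadratic form $\theta_j(b)^2-\|B_jb\|^2$ is a multiple of $b_0^2-\|b_r\|^2$. Its rank is at most $m$, so it is zero.

Thus $\|B_jb\|=|\theta_j(b)|$ for all $b$, and $C'$ is polyhedral. Its boundary cannot then contain an open piece of $\operatorname{bd}\mathcal Q$. ∎

Let $N(m)$ be the least order of real symmetric matrices $\Gamma_1,\dots,\Gamma_m$ satisfying

$$\Gamma_i\Gamma_k+\Gamma_k\Gamma_i=2\delta_{ik}I. \tag{6.3}$$

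By the classical Hurwitz–Radon theory of Clifford systems [14],

$$N(2),\dots,N(9)=2,4,8,8,16,16,16,16,\qquad N(m+8)=16N(m).$$

In particular, $N(m)\ge2^{(m-1)/2}$.

The link between positive projections and Jordan subalgebras is due to Effros and Størmer [12], and Clifford embeddings of Lorentz cones yield exponential bounds on matrix factorizations in [25]. The new part of the next proof is the passage from full stability of a possibly degenerate model to a retraction of a single block.

**Theorem 6.2** (exact size of stable representations of the Lorentz cone). *Let $m\ge2$. The cone $\mathcal Q_{m+1}$ has a stable representation over $K$ if and only if $K$ has a Lorentz block of dimension at least $m+1$ or a semidefinite block of order at least $N(m)$.*

*Proof.* Write $\mathcal Q:=\mathcal Q_{m+1}$.

*Sufficiency.* Embed $\mathbb R^{m+1}$ into the given block by $\iota z=z$ or by $\iota z=z_0I+\sum_iz_i\Gamma_i$, and pad with zeros. Then $\iota\mathcal Q\subset K\cap K^+$, and $\iota^*\iota$ is a positive multiple of the identity. Let $y$ range over the orthogonal complement of $\iota\mathbb R^{m+1}$ in $E$, and set

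$$G(z,y):=\iota z+y,\qquad g(z,y):=\tfrac12\|y\|^2,\qquad y(z):=0.$$

If $G(z,y)\in K$, pairing with $\iota b$ for $b\in\mathcal Q$ gives $z\in\mathcal Q$. So this is a representation. Since $G$ is a linear bijection, it is nondegenerate, and it is stable by Lemma 2.2.

*Necessity, Step 1: choice of a block.* By Theorem 4.3 and Lemma 5.2, $\mathcal Q$ is a retract of a cone (3.2) whose blocks are faces of the blocks of $K$. For the rest of the proof, $K_j$ denotes these faces. Write $\iota z=(Sz,U_1z,\dots,U_kz)$ and $X_jz:=\ell_j(Sz)e_j+U_jz$, so that $X_j\mathcal Q\subset K_j$. Evaluating (6.1) at $\iota z$ gives

$$b=S^*\sigma(b)+\sum_jX_j^*Y_j(b).$$

For $b\in\mathcal Q$, every term on the right belongs to $\mathcal Q$. A nonzero boundary point $b$ spans an extreme ray, so

$$X_j^*Y_j(b)=c_j(b)\,b\qquad\text{for }b\in\operatorname{bd}\mathcal Q\setminus\{0\}, \tag{6.4}$$

with continuous functions $c_j\ge0$. If all $c_j$ vanished identically, then $\mathcal Q=S^*P^+$ would be polyhedral. Fix $j$ with $c_j\not\equiv0$.

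*Step 2: $Y_j$ is linear on the boundary.* Put $a:=X_j^*e_j\in\mathcal Q$. Suppose that $\langle a,z\rangle=0$ for some nonzero $z\in\mathcal Q$. Then $X_jz=0$, and (6.4) gives $c_j(b)\langle b,z\rangle=0$. This forces $c_j\equiv0$ by continuity. Hence $a\in\operatorname{int}\mathcal Q$.

We can therefore write $b_0^2-\|b_r\|^2=\tau(b)^2-\|Ub\|^2$ with $\ker U=\mathbb Ra$. For the linear map $R:=X_j^*\pi_j^*$, equation (6.4) reads

$$Rb=c_j(b)\,b+\mu(\pi_j^*b)\,a.$$

Thus $URb=c_j(b)Ub$ on the boundary. By Lemma 2.3, $c_j$ is a constant $c>0$. The displayed equation then shows that $\mu(\pi_j^*b)$ agrees on $\operatorname{bd}\mathcal Q$ with a linear form.

So $c^{-1}Y_j$ agrees on $\operatorname{bd}\mathcal Q$ with a linear map $Y$. With $X:=X_j$ we obtain

$$X\mathcal Q\subset K_j,\qquad Y\mathcal Q\subset K_j,\qquad\langle Xz,Yb\rangle=\langle z,b\rangle. \tag{6.5}$$

In particular $X$ is injective, which settles the case of a Lorentz block.

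*Step 3: a semidefinite block.* The ranges of all the matrices $Xz$ lie in that of $X(1,0)$. Compress $X$ and $Y$ to this range and apply mutually dual congruences. This preserves (6.5) and makes $X(1,0)=I$.

Write $X(1,\theta)=I+A_\theta$ and $Y(1,\theta)=B+B_\theta$, with $A_\theta$ and $B_\theta$ linear in $\theta$. For a unit vector $\theta$, the positive semidefinite matrices $I+A_\theta$ and $B-B_\theta$ are orthogonal by (6.5), so their product is zero. Using both $\theta$ and $-\theta$ gives

$$B=A_\theta B_\theta,\qquad B_\theta=A_\theta B.$$

The range $W$ of $B$ is nonzero because $\operatorname{tr}B=1$. It contains the range of $B_\theta$ because $B\pm B_\theta\succeq0$. Hence $W$ is invariant under $A_\theta$, and $A_\theta^2=I$ on $W$ for every unit $\theta$. Polarization yields (6.3) on $W$, so $\dim W\ge N(m)$. ∎

We close with two examples. The first shows that the size of the rank deficiency does not decide full stability.

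**Example 6.3** (two ways of sharing one variable). Let $K=\mathcal Q_3\times\mathcal Q_3$ and $\varphi_0(x)=\frac12\|x\|^2$ on $\mathbb R^5$. Consider

$$\Phi(x)=\big((x_1,x_2,x_3),(x_1,x_4,x_5)\big),\qquad\widetilde\Phi(x)=\big((x_1,x_2,x_3),(x_2,x_4,x_5)\big).$$

Both systems satisfy the Slater condition, both Jacobians have corank one, and in both problems the minimizer is the origin with multiplier zero. The first problem is fully stable by Lemma 4.2.

The second system is the tower decomposition of $\mathcal Q_4$. For it, $\operatorname{pr}_1L=\mathbb R^3$ is not small and $L\cap E_1=(0,1,0)^\perp$ is not large. By Theorem 4.3, the origin is not fully stable. The same holds for any other $\mathcal C^2$ objective with $\nabla\varphi_0(0)=0$.

The second example shows that "stable" cannot be replaced by "weakly stable" in Theorem 6.2.

**Example 6.4** (a weakly stable representation with blocks of linear order). Take variables $X,Y,Y'\in\mathbb S^{m+1}_+$, with rows and columns indexed from $0$ to $m$. Put

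$$z:=(\operatorname{tr}X,2X_{01},\dots,2X_{0m}),\qquad B(z):=\begin{pmatrix}0&z_r^T\\z_r&0\end{pmatrix},\qquad I_0:=\operatorname{diag}(1,0,\dots,0),$$

and complete $z$ to linear coordinates $(z,y)$. Define

$$g:=\|X-Y-(z_0-\operatorname{tr}Y)I_0\|^2+\tfrac18\big(\|B(z)-Y+Y'\|^2+2\langle Y,Y'\rangle\big).$$

On the feasible set we have $z\in\mathcal Q_{m+1}$ and $g\ge0$. Given $z\in\mathcal Q_{m+1}$, let $Y$ and $Y'$ be the positive and negative parts of $B(z)$, and let $X=Y+(z_0-\|z_r\|)I_0$. This feasible point has the prescribed $z$, depends continuously on it, and gives $g=0$. So we have a representation.

The bracket multiplied by $\frac18$ equals

$$\|Y-B(z)\|^2+\|Y'+B(z)\|^2-2\|z_r\|^2.$$

Hence $\frac12\|z\|^2+g$ is a positive definite quadratic form in $(X,Y,Y')$. By Lemma 2.2, the representation is weakly stable. Its penalty is nonconvex and relies on the curvature of the particular objective.

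## 7. Concluding remarks

Under canonical perturbations, dropping the nondegeneracy assumption of [22] enlarges the class of possible critical cones in exactly one way. Products of Lorentz cones, half-lines, and subspaces may be replaced by coupled cones. Reformulation adds nothing further if one SOCP representation has to serve all strongly convex objectives.

The results depend on perturbing every component of the constraints. Tilt stability alone imposes no such restrictions, since every strongly convex program over a closed convex set is tilt stable. Also, Theorem 4.3 classifies critical cones and is not a sufficient test for a given nonlinear program. Already in nonlinear programming, no fixed number of derivatives at the reference point decides this kind of Lipschitz stability [17].

Two classification problems remain open. The first is to describe the cones with stable representations when semidefinite blocks are allowed, which calls for an analogue of Lemma 5.3. The second is to describe the cones with weakly stable representations, for which (6.2) is a necessary condition.
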